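# The Convergence Rate of Markov Chain Quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a stationary mean from a single trajectory of a Markov chain whose independent uniform inputs are replaced by a balanced sequence, chosen without knowledge of the chain. This method, Markov chain quasi-Monte Carlo (MCQMC), is known to be consistent, but its rate has remained open outside very smooth cases. For chains that contract at rate $\rho$, use $d$ uniforms per step, and have Lipschitz updates and outputs, we show that the optimal root mean square error after $T$ steps is
$$T^{-1/2}\exp\Big(-\sqrt{\tfrac2d\log(1/\rho)\log T}\Big),$$
up to powers of $\log T$. The gain over Monte Carlo therefore exceeds every power of $\log T$ and falls short of every power of $T$. No finite amount of smoothness guarantees a power of $T$, even for scalar autoregressions. One randomized shift-register sequence attains the rate for all $\rho$. The same sequence has error $o(T^{-1/2})$ on every uniformly stable chain, with no continuity assumption, and gains a power of $T$ on finite samplers such as the Gibbs sampler for the Ising model. The upper bounds adapt a truncation argument from the identification of bilinear dynamical systems.

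## 1 Introduction

Markov chain Monte Carlo is a basic tool in statistics, physics and machine learning, and its error typically decays as $T^{-1/2}$. In ordinary integration, balanced points do better: scrambled nets have error $o(T^{-1/2})$ for every square integrable function [1]. MCQMC seeks the same benefit for Markov chains. It leaves the sampler untouched and replaces its random numbers by a *driver* whose consecutive windows are evenly spread. The method goes back to Chentsov [2]. Its consistency was proved by Owen and Tribble [3] on finite state spaces and by Chen, Dick and Owen [4] on continuous ones. Experiments show large variance reductions [5, 6], but the consistency theorems give no rate.

Two lines of work address rates. Chen [7] and Liu [8] obtain bounds close to $1/T$ for contracting chains. They truncate the output to a window whose length grows with $T$, and they need control of its mixed derivatives or Hardy–Krause variation in all these variables. Dick, Rudolf and Zhu [9] show that each uniformly ergodic chain has a driver with discrepancy $O(\sqrt{\log T/T})$. They obtain nearly $1/T$ if the chain can be steered anywhere in one step. Their drivers depend on the chain.

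Array-RQMC [10] and rotor walks [11] achieve faster rates in some settings, but they inspect the current state before choosing an input. For a driver fixed in advance, the following question is, to our knowledge, open, even when "faster" only means $o(T^{-1/2})$ for Lipschitz contractions.

> *Does MCQMC converge faster than Monte Carlo, and by how much?*

The obstacle is that $T$ inputs can balance only about $\log_2T$ binary digits of the input history. The part of the output that these digits miss can be far larger than $T^{-1/2}$. Treating it as a bias gives a bound worse than Monte Carlo.

Sattar, Jedra, Fazel and Dean [12] meet the same tension when identifying bilinear systems. They expand the output in orthonormal products of the last $L$ inputs. There are exponentially many products, so $L$ must stay small. They then group the truncated part by the *oldest* input it contains. This exposes a martingale in reversed time and shows that truncation costs $\rho^L/\sqrt T$ instead of $\rho^L$. A balanced driver has dependent inputs, so that martingale is unavailable here. We construct a driver for which grouping by the oldest input still produces exactly orthogonal terms.

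**Contributions:**

- **Optimal rate:** We determine the minimax error for Lipschitz contractions up to logarithmic factors, including the constant in the exponent (Theorem 1). The optimal driver depends only on $d$ and $T$.
- **Limits of smoothness:** We do the same for scalar autoregressions of every finite smoothness. No driver gains a power of $T$ over any of these classes.
- **Discontinuous samplers:** We prove an analogue of the $o(T^{-1/2})$ theorem of [1] for all uniformly stable chains, and a power gain for finite coalescing samplers (Theorem 2).

Several ingredients are borrowed. Full periods of small generators are the usual MCQMC drivers [3, 5, 6]. The Walsh analysis of digital shifts is standard [13], as is discarding the worse half of a family of generators [14]. Our change to the driver is a random shift whose period exceeds the effective memory of the chain. The form of our rate, $T^{-1/2}$ times a quantization error, appears in [15] for quadrature of Lipschitz functionals. There the nodes are chosen freely and the hard integrands are general infinite-dimensional functionals. Here the nodes are overlapping windows of one sequence and the hard chains are scalar. Our lower bound uses the Fourier method of discrepancy theory [16].

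We set up the problem in §2, state the results in §3, and outline the analysis in §4. Examples are in §5 and open questions in §6. Proofs are in the appendices.

**Notations:** We write $\mathbb U=[0,1)^d$. The $L^2$ norm of a random variable is $\|\cdot\|_2$, and the Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We put $\|g\|_{C^q}=\sum_{|a|\le q}\sup|\partial^ag|$. The center of the dyadic cube of side $2^{-b}$ containing $v$ is $[v]_b$. Positive constants $c,C$ may change between occurrences and never depend on $T$ or on the block order $m$. All maps are measurable and all metric spaces are separable.

## 2 Preliminaries

### 2.1 Problem Formulation

A *system* consists of an update map $\phi$, a real output map $f$ and an initial state $x_0$:
$$x_t=\phi(x_{t-1},u_t),\qquad y_t=f(x_t),\qquad u_t\in\mathbb U.$$
Let $F_j(v_0,\dots,v_{j-1})$ be the output obtained by starting at $x_0$ and applying $v_{j-1},\dots,v_0$ in this order. Thus $v_i$ is the input at lag $i$, $F_0=f(x_0)$, and $y_t=F_t(u_t,\dots,u_1)$.

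Let $\mu$ be the limit of $\mathbb Ey_t$ under independent uniform inputs. A *driver* is any random or deterministic element $(u_1,\dots,u_T)$ of $\mathbb U^T$. Its error on a system is
$$e_T=\Big\|\frac1T\sum_{t=1}^Ty_t-\mu\Big\|_2 .$$

### 2.2 Stability & Classes of Systems

Since the inputs of a driver are dependent, the system must forget its past however that past is coupled to the present.

**Definition 1 (Uniform stability).** Let $\kappa>0$ and $0<\rho<1$. A system is $(\kappa,\rho)$-uniformly stable if, for all $0\le j\le t$,
$$\|F_t(v_0,\dots,v_{t-1})-F_j(v_0,\dots,v_{j-1})\|_2\le\kappa\rho^j$$
whenever every $v_i$ is uniform on $\mathbb U$ and $v_0,\dots,v_{j-1}$ are independent.

This is a mean square counterpart of the stability notion in [12]. It implies that, under independent uniform inputs, $F_j$ converges to some $F\in L^2(\mathbb U^{\mathbb N})$ with
$$\|F-F_j\|_2\le\kappa\rho^j,\qquad \mathbb EF=\mu. \tag{1}$$

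A system is *coalescing* if $f$ is bounded and, for some $l$, a run of $l$ independent uniform inputs sends all states to a common state with positive probability. This is the setting of coupling from the past [17].

A system on a metric space is *contracting* if there are $\rho\in(0,1)$, $r,\gamma\in(0,1]$, $K>0$ and a vector-valued map $\psi$ such that
$$\begin{aligned}
&\operatorname{dist}(\phi(x,u),\phi(x',u'))\le\rho\operatorname{dist}(x,x')+|\psi(u)-\psi(u')|,\\
&|f(x)-f(x')|\le\operatorname{dist}(x,x')^r,\\
&\|\operatorname{dist}(\phi(x_0,v),x_0)\|_2\le K,\qquad \|\psi(v)-\psi([v]_b)\|_2\le K2^{-\gamma b}\quad(b\ge0),
\end{aligned}\tag{2}$$
where $v$ is uniform. Coalescing and contracting systems are uniformly stable (Appendix A).

We determine the minimax error over two classes.

- **Lipschitz contractions.** For $0<r\le1$, the class $\mathcal C(\rho,r)$ contains the systems satisfying (2) with $\psi(u)=u$, $\gamma=1$ and $K=\sqrt d$.
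- **Smooth scalar autoregressions.** For $r>0$ and an integer $q\ge1$, the class $\mathcal A(\rho,r,q)$ contains the systems
$$x_t=\rho x_{t-1}+g(u_t),\qquad x_0=0,\qquad\|g\|_{C^q}\le1,$$
with $f$ in the unit ball of $C^r(\mathbb R)$. With $r_0=\lceil r\rceil-1$, this means that $|f^{(i)}|\le1$ for $i\le r_0$ and $|f^{(r_0)}(x)-f^{(r_0)}(x')|\le|x-x'|^{r-r_0}$.

Note that $\mathcal A(\rho,r,q)\subset\mathcal C(\rho,\min\{r,1\})$.

## 3 Estimating the Stationary Mean

**Features.** For $\iota=(i,l)$, let $v_{j,\iota}$ be the $l$-th binary digit of the $i$-th coordinate of $v_j$. A *frequency* is a finitely supported array $\mathbf k=(k_{j,\iota})$ of zeros and ones. The Walsh features
$$\chi_{\mathbf k}(v_0,v_1,\dots)=(-1)^{\sum_{j,\iota}k_{j,\iota}v_{j,\iota}}$$
form an orthonormal basis, so $F=\sum_{\mathbf k}\hat F(\mathbf k)\chi_{\mathbf k}$ with $\hat F(0)=\mu$. The *age* of $\mathbf k\ne0$ is the largest lag $j$ that it involves. For a bilinear system with one $\pm1$ input, the coefficients $\hat F(\mathbf k)$ are the Markov-like parameters of [12].

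A *profile* is a finitely supported sequence $\mathbf b=(b_0,b_1,\dots)$ of nonnegative integers, and $|\mathbf b|$ denotes its sum. Let $\Lambda(\mathbf b)$ be the set of $2^{d|\mathbf b|}$ frequencies that involve only the first $b_j$ digits of each coordinate of $v_j$. Their features span all functions of those digits.

A profile is *admissible at order $m$* if it equals $\mathbf b'+\mathbf b''$, where $\mathbf b'$ is nonincreasing and, for some integer $H\ge0$,
$$b''_j=0\ \ (j\ge H),\qquad|\mathbf b''|\le H,\qquad d|\mathbf b'|+(d+3)H\le m-4\sqrt m-2. \tag{3}$$
Let $\Lambda_m$ be the union of $\{0\}$ and all $\Lambda(\mathbf b)$ with $\mathbf b$ admissible. These are the frequencies that we balance.

**The driver.** For $m\ge2$, let $J$ be the least power of two with $J\ge m^2$, and put
$$N=2^m-1,\qquad B=2J,\qquad T_m=BN.$$
Draw a uniform generator $\alpha$ of $\mathbb F_{2^m}^\times$ and independent uniform elements $\beta_\iota\in\mathbb F_{2^m}$. Define
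$$Z(\mathbf k)=\sum_{j,\iota}k_{j,\iota}\,\beta_\iota\,\alpha^j .$$
Repeat the draw until the event
$$\mathcal G=\{Z(\mathbf k)\neq0\text{ for all }\mathbf k\in\Lambda_m\setminus\{0\}\}$$
occurs. Then draw independent uniform shifts $s_a\in\mathbb U$ for $a\in\mathbb Z/B\mathbb Z$. With $\operatorname{Tr}$ the trace to $\mathbb F_2$, define the digits of $u_t$ by
$$u_{t,\iota}=\operatorname{Tr}(\beta_\iota\alpha^{-t})+s_{t\bmod B,\,\iota}\pmod2. \tag{4}$$
We call $(u_1,\dots,u_{T_m})$ a *block of order $m$*. Given $(\alpha,\beta)$, any $B$ consecutive terms of (4) are independent and uniform.

The driver of length $T$ is built by repeatedly appending a fresh block of the largest order that fits. Fewer than $T_2=24$ positions remain, and these receive independent uniforms.

Put $\lambda=\log(1/\rho)$ and
$$\mathcal R_r(T)=\frac1{\sqrt T}\exp\Big(-r\sqrt{\frac{2\lambda\log T}{d}}\Big).$$

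**Theorem 1 (Optimal rate).** *Let $\mathcal K$ be either $\mathcal C(\rho,r)$ with $0<r\le1$, or $\mathcal A(\rho,r,q)$ with $r>0$ and $q\ge1$. There are $C$ and $T_0$, depending only on $d$ and the parameters of $\mathcal K$, such that the following hold for all $T\ge T_0$.*

1. *The driver above satisfies $e_T\le C\,\mathcal R_r(T)\log T$ for every system in $\mathcal K$.*
2. *Every driver of length $T$ satisfies $e_T\ge\mathcal R_r(T)/(\log T)^C$ for some system in $\mathcal K$.*

Since $\mathcal R_r(T)=T^{-1/2-o(1)}$, contraction and bounds on finitely many derivatives cannot give a uniform guarantee of order $T^{-1/2-c}$, whatever the driver. Hypotheses of unbounded order, like those in [7, 8], cannot be replaced by such bounds.

**Theorem 2 (Systems without smoothness).** *The same driver has the following properties.*

1. *For every uniformly stable system, $\sqrt T\,e_T\to0$.*
2. *Consider a coalescing system with finitely many states, in which each set $\{u:\phi(x,u)=x'\}$ is a finite union of convex sets. Then $e_T\le CT^{-1/2-c}$, where $c,C>0$ depend on the system.*

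**Remark 1 (A single hard system).** The scalar system in Theorem 1(2) depends on $T$. In infinite dimension one system suffices. Given a driver for each $T$, let $(g_i,f_i)\in\mathcal A(\rho,1,1)$ be hard for $T=2^i\ge T_0$. Consider $x_t=\rho x_{t-1}+(g_i(u_t)/(2i))_i$ on $\ell_2$. The outputs $x\mapsto f_i(2ix^{(i)})/(2i)$ are 1-Lipschitz, and each $e_T$ is a continuous seminorm on Lipschitz functions modulo constants. The uniform boundedness principle gives one 1-Lipschitz $f$ with $e_T\ge\mathcal R_1(T)/(\log T)^C$ for infinitely many $T$.

## 4 Error Analysis

Fix a $(\kappa,\rho)$-uniformly stable system and one block of order $m$, placed anywhere in the driver. Number its times $1,\dots,T_m$. Let $w_t=(u_t,\dots,u_{t-J+1})$, where terms with index at most $0$ are given by the periodic formula (4). Write
$$\bar F:=\mathbb E[F\mid v_0,\dots,v_{J-1}]=\mu+F^{\rm in}+F^{\rm out},$$
where $F^{\rm in}$ collects the nonzero frequencies in $\Lambda_m$ and $F^{\rm out}$ those outside $\Lambda_m$. Then
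$$\sum_t(y_t-\mu)=\underbrace{\sum_tF^{\rm in}(w_t)}_{\text{balanced term}}+\underbrace{\sum_tF^{\rm out}(w_t)}_{\text{truncation term}}+\underbrace{\sum_t\big(y_t-\bar F(w_t)\big)}_{\text{transient term}}. \tag{5}$$
Let $\varepsilon_m$ be the $L^2$ distance from $F$ to the span of $\{\chi_{\mathbf k}:\mathbf k\in\Lambda_m\}$.

### 4.1 Balance of the Driver

Put $G(\mathbf k)=N$ if $Z(\mathbf k)=0$, and $G(\mathbf k)=-1$ otherwise. Put $\Gamma_j=1$ for $j<m$, and $\Gamma_j=j+1$ for $j\ge m$.

**Lemma 1.** *Each draw of $(\alpha,\beta)$ satisfies $\mathcal G$ with probability at least $1/2$. For the accepted draw and every $\mathbf k\neq0$ of age $j<J$, we have $\mathbb E\,G(\mathbf k)^2\le3N\Gamma_j^2$ and*
$$\sum_{t=1}^{T_m}\chi_{\mathbf k}(w_t)=G(\mathbf k)\sum_{a\in\mathbb Z/B\mathbb Z}\chi_{\mathbf k}(s_a,s_{a-1},\dots,s_{a-J+1}). \tag{6}$$

**Proposition 1.** *The balanced and transient terms in (5) have $L^2$ norm at most $Cm^2$, where $C$ depends only on $\kappa$ and $\rho$.*

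Both proofs are in Appendix B.

### 4.2 Analysis of the Truncation Term

The triangle inequality bounds the truncation term by $T_m\varepsilon_m$, which is too weak. Following [12], we group its frequencies by their oldest input. The random shifts then make the terms within each group orthogonal.

**Proposition 2.** *The truncation term satisfies*
$$\Big\|\sum_tF^{\rm out}(w_t)\Big\|_2\le\sqrt{3T_m}\,\sum_{j\ge0}\Gamma_j\min\{\varepsilon_m,\kappa\rho^j\}.$$

The proof is in Appendix B. It remains to estimate $\varepsilon_m$, which is done in Appendix C.

**Proposition 3.** *For every uniformly stable system, $\varepsilon_m\to0$. Moreover:*

1. *Under (2), $\varepsilon_m\le C\sqrt m\,\exp\big(-r\sqrt{2\gamma\lambda m\log2/d}\big)$, with $C=C(d,\rho,r,\gamma,K)$.*
2. *On $\mathcal A(\rho,r,q)$, the same bound holds for every $r>0$, with $\gamma=1$ and $C=C(d,\rho,r)$.*
3. *Under the hypotheses of Theorem 2(2), $\varepsilon_m\le Ce^{-cm}$.*

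The square root in the exponent has a simple source. To know the state within $\rho^L$, we need the input at lag $j$ within $\rho^{L-j}$. This takes a triangle of about $d\lambda L^2/(2\log2)$ digits, and we can balance about $\log_2T$ digits.

### 4.3 Analysis of the Lower Bound

A scalar state cannot store this triangle of digits, but many scalar autoregressions run on the same driver can store it jointly. We show that their joint stationary law is too spread out for $T$ points. We then find a one-dimensional projection that detects this, and that projection is again a scalar autoregression.

Call a random vector $X\in\mathbb R^D$ *$(T,\delta)$-spread* if $\mathbb P(\min_t|X-z_t|_\infty\le\delta)\le1/4$ for all $z_1,\dots,z_T\in\mathbb R^D$.

**Proposition 4.** *Fix $q\ge1$ and let $L=\big\lceil\sqrt{2\log(8T)/(\lambda d)}\,\big\rceil$. There are $D\le CL^{2d}$, $\delta\ge c\rho^L/L^2$, and $\Psi:\mathbb U\to\mathbb R^D$ with coordinates of $C^q$ norm at most $CL^{4q}$, such that $X=\sum_{j\ge0}\rho^j\Psi(v_j)$ is $(T,\delta)$-spread when the $v_j$ are independent and uniform.*

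**Proposition 5.** *Let $X\in\mathbb R^D$ be $(T,\delta)$-spread, and let $X_1,\dots,X_T$ be arbitrary random points. There is a deterministic $\theta$ with $|\theta|\le8D\sqrt{\log(32T)}/\delta$ such that*
$$\mathbb E\Big|\frac1T\sum_{t=1}^Te^{i\langle\theta,X_t\rangle}-\mathbb Ee^{i\langle\theta,X\rangle}\Big|^2\ge\frac1{8T}.$$

These are proved in Appendix D, and Appendix E assembles the theorems.

## 5 Examples

**Gibbs sampling for the Ising model.** On a finite graph with finite couplings and fields, take $d=2$. The first coordinate selects a site. Its spin becomes $+1$ if the second coordinate is below the conditional probability of $+1$. The transition sets are finite unions of rectangles. Visiting every site with a small enough second coordinate sends every configuration to the all-plus one. Theorem 2(2) gives $e_T=O(T^{-1/2-c})$ for every observable.

**The Metropolized independence sampler.** Generate the proposal $x'$ from the first $d-1$ coordinates. Accept it if the last coordinate is at most $W(x')/W(x)$, where $W$ is the ratio of target to proposal density. Suppose $0<W\le W^*$. All states accept when the last coordinate is at most $W(x')/W^*$, an event of probability $1/W^*$. Theorem 2(1) gives $e_T=o(T^{-1/2})$ for every bounded measurable $f$.

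**The unadjusted Langevin algorithm.** Let
$$x_t=x_{t-1}-h\nabla V(x_{t-1})+\sqrt{2h}\,\Phi^{-1}(u_t),$$
where $a_1I\preceq\nabla^2V\preceq a_2I$, $a_1>0$, $0<h<1/a_2$, and the normal quantile $\Phi^{-1}$ acts coordinatewise. Its derivative is at most $C/\min\{u,1-u\}$. Hence the $i$-th dyadic interval from either endpoint contributes at most $C2^{-b}/i^2$ to the squared rounding error. So (2) holds with $\rho=1-ha_1$ and $\gamma=1/2$. For 1-Lipschitz $f$, inequality (10) in Appendix E gives
$$e_T\le C\,T^{-1/2}(\log T)\exp\big(-\sqrt{\lambda\log T/d}\big).$$
Here $\mu$ is the mean under the stationary law of the discretized chain.

## 6 Conclusion and Future Directions

A driver fixed in advance improves on Monte Carlo for every uniformly stable chain. On Lipschitz contractions and on autoregressions of finite smoothness, the best possible improvement is a factor $\exp(\Theta(\sqrt{\log T}))$, and we have identified the constant. These statements are asymptotic. The gain sets in slowly when $\rho$ is near one or $d$ is large.

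Three questions remain. The first concerns samplers that mix but do not forget their state under common inputs, which Definition 1 excludes. The second is the exact constant for nonlinear contractions with more than one derivative. The third is whether the initial segments of one infinite sequence can satisfy all our upper bounds.

## A Stability of Coalescing and Contracting Systems

Let the inputs be as in Definition 1.

Suppose that a run of $l$ inputs coalesces with probability at least $p\in(0,1)$. The last $j$ inputs contain $\lfloor j/l\rfloor$ independent runs. If one of them coalesces, then $F_t=F_j$. Hence
$$\|F_t-F_j\|_2\le2\sup|f|\,(1-p)^{\lfloor j/l\rfloor/2}.$$

Now suppose that (2) holds. Along any trajectory,
$$\operatorname{dist}(x_i,x_0)\le\rho\operatorname{dist}(x_{i-1},x_0)+\operatorname{dist}(\phi(x_0,u_i),x_0).$$
So $\|\operatorname{dist}(x_i,x_0)\|_2\le K/(1-\rho)$ for any inputs with uniform marginals. The last $j$ inputs contract distances by $\rho^j$. Since $r\le1$, Jensen's inequality gives $\|F_t-F_j\|_2\le(K\rho^j/(1-\rho))^r$. The system is therefore uniformly stable with rate $\rho^r$. ∎

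## B Proofs for a Single Block

### B.1 Proof of Lemma 1

**Step 1) Counting frequencies.** Nonincreasing profiles are integer partitions. For any $z>0$, the number of them with $|\mathbf b'|\le m$ is at most
$$e^{mz}\prod_{i\ge1}(1-e^{-iz})^{-1}=\exp\Big(mz+\sum_{l\ge1}\frac1{l(e^{lz}-1)}\Big)\le\exp\Big(mz+\frac{\pi^2}{6z}\Big).$$
The best choice of $z$ gives $e^{\pi\sqrt{2m/3}}\le2^{4\sqrt m}$. For each $H$ there are $\binom{2H}H\le4^H$ choices of $\mathbf b''$. By (3), $|\Lambda(\mathbf b'+\mathbf b'')|\le2^{m-4\sqrt m-2-3H}$. Thus
$$|\Lambda_m\setminus\{0\}|\le\sum_{H\ge0}2^{m-2-H}=2^{m-1}.$$
All these frequencies have age less than $m$.

**Step 2) Vanishing probabilities.** Let $\mathbf k$ have age $j$, and choose $\iota$ with $k_{j,\iota}=1$. The coefficient of $\beta_\iota$ in $Z(\mathbf k)$ is $P(\alpha)$, where $P$ is a nonzero polynomial of degree $j$ over $\mathbb F_2$. Given any $\alpha$ with $P(\alpha)\ne0$, the element $Z(\mathbf k)$ is uniform.

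A generator has degree $m$ over $\mathbb F_2$, so $P(\alpha)\ne0$ when $j<m$. Step 1 and a union bound give $\mathbb P(\mathcal G)\ge1/2$.

For $j\ge m$, the polynomial has at most $j$ roots. The integer $N$ has at most $m$ distinct prime factors, so the number of generators is at least $N\prod_{i=1}^m(1-\frac1{i+1})=N/(m+1)$. For every $j$ we therefore have
$$\mathbb P\big(Z(\mathbf k)=0\mid\mathcal G\big)\le\frac2N\big(1+\mathbf 1_{\{j\ge m\}}\,j(m+1)\big)\le\frac{2\Gamma_j^2}N .$$
It follows that $\mathbb E\,G(\mathbf k)^2\le1+2N\Gamma_j^2\le3N\Gamma_j^2$.

**Step 3) Summing over a period.** By (4) and linearity of the trace,
$$\chi_{\mathbf k}(w_t)=(-1)^{\operatorname{Tr}(\alpha^{-t}Z(\mathbf k))}\,\chi_{\mathbf k}(s_t,\dots,s_{t-J+1}).$$
The first factor depends on $t\bmod N$ and the second on $t\bmod B$. Since $N$ is odd and $B$ is a power of two, the sum over $t$ factorizes. Finally, $\sum_{x\ne0}(-1)^{\operatorname{Tr}(xZ)}$ equals $N$ if $Z=0$ and $-1$ otherwise. This proves (6). ∎

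### B.2 Proof of Proposition 1

On $\mathcal G$, identity (6) shows that the balanced term equals $-\sum_aF^{\rm in}(s_a,\dots,s_{a-J+1})$. Each summand has norm at most $\|F-\mu\|_2\le\kappa$. The total is at most $\kappa B$.

Every input of the driver is uniform, and each $w_t$ has independent entries. For $t\ge J$, the window $w_t$ consists of the last $J$ inputs actually applied. Definition 1 gives $\|y_t-F_J(w_t)\|_2\le\kappa\rho^J$, and (1) gives $\|F_J-\bar F\|_2\le\kappa\rho^J$. For $t<J$, both $y_t$ and $\bar F(w_t)$ are within $\kappa$ of $F_0$ in $L^2$. The transient term therefore has norm at most $2\kappa J+2\kappa T_m\rho^J$.

Since $B\le4m^2$ and $T_m\rho^J\le4m^22^m\rho^{m^2}$ is bounded in $m$, the claim follows. ∎

### B.3 Proof of Proposition 2

Let $\mathcal F_j$ be the set of frequencies of age $j$ outside $\Lambda_m$, and put $D_j=\sum_{\mathbf k\in\mathcal F_j}\hat F(\mathbf k)\chi_{\mathbf k}$. Then $F^{\rm out}=\sum_{j<J}D_j$. The function $F_j$ is orthogonal to all features of age $j$, so (1) and the definition of $\varepsilon_m$ give
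$$\|D_j\|_2\le\min\{\varepsilon_m,\kappa\rho^j\}.$$

Fix $j<J$ and condition on $(\alpha,\beta)$. Each $w_t$ is uniform, so we may apply (6) term by term in $L^2$:
$$\sum_tD_j(w_t)=\sum_{a\in\mathbb Z/B\mathbb Z}\ \sum_{\mathbf k\in\mathcal F_j}\hat F(\mathbf k)\,G(\mathbf k)\,\chi_{\mathbf k}(s_a,\dots,s_{a-J+1}).$$

We claim that distinct pairs $(a,\mathbf k)$ give distinct Walsh functions of $(s_0,\dots,s_{B-1})$. The function for $(a,\mathbf k)$ involves position $a-j$, and it involves only positions among $a-j,\dots,a$. The cycle has length $2J$. Hence $a-j$ is the unique involved position whose $J$ predecessors are all uninvolved. The function thus determines $a$, and then $\mathbf k$.

These Walsh functions are therefore orthonormal. Averaging over $(\alpha,\beta)$ and using Lemma 1,
$$\mathbb E\Big(\sum_tD_j(w_t)\Big)^2=B\sum_{\mathbf k\in\mathcal F_j}\hat F(\mathbf k)^2\,\mathbb E\,G(\mathbf k)^2\le3T_m\Gamma_j^2\|D_j\|_2^2 .$$
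Take square roots and sum over $j$. ∎

## C Proof of Proposition 3

Each frequency belongs to $\Lambda_m$ for all large $m$, so $\varepsilon_m\to0$. Since $\varepsilon_m\le\kappa$, it suffices to prove the three bounds for large $m$.

For parts 1 and 2, put
$$L_*=\sqrt{\frac{2\gamma m\log2}{\lambda d}},\qquad L=\lfloor L_*\rfloor-C_1,\qquad b'_j=\Big\lceil\frac{\lambda\,(L-j)_+}{\gamma\log2}\Big\rceil ,$$
where $C_1$ is a positive integer. Then
$$\rho^j2^{-\gamma b'_j}\le\rho^L\qquad\text{for all }j\ge0. \tag{7}$$
Also $d|\mathbf b'|\le m(L/L_*)^2+CL\le m-cC_1\sqrt m+C\sqrt m$, with $c,C$ independent of $C_1$. Given any $C_0$, we can therefore choose $C_1$ so that the last inequality of (3) holds with $H=2C_0L$ for all large $m$. Since $\rho^L\le Ce^{-\lambda L_*}$, it is enough to show that $\varepsilon_m\le CL\rho^{rL}$.

**Part 1.** The function $F_L([v_0]_{b'_0},\dots,[v_{L-1}]_{b'_{L-1}})$ has all its frequencies in $\Lambda(\mathbf b')\subset\Lambda_m$. Rounding the inputs moves the final state by at most
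$$\sum_{j<L}\rho^j\,\big|\psi(v_j)-\psi([v_j]_{b'_j})\big|.$$
By (2) and (7), this has $L^2$ norm at most $KL\rho^L$. Jensen's inequality and Appendix A give
$$\varepsilon_m\le(KL\rho^L)^r+\|F-F_L\|_2\le CL\rho^{rL}.$$

**Part 2.** Here $F=f(Y)$, where $Y=\sum_j\rho^jg(v_j)$ and $|Y|\le1/(1-\rho)$. Put $\xi=\rho^{-L}$. Multiply $f$ by a smooth cutoff equal to one on the range of $Y$, and extend it with period $2\pi/(1-\rho)$.

Jackson's theorem [18, Ch. 7] states that a periodic $C^r$ function is uniformly within $C\xi^{-r}$ times its norm of a trigonometric polynomial of degree at most $\xi$. This polynomial has at most $3\xi$ terms, with bounded coefficients. It therefore suffices to approximate each $e^{i\zeta Y}$ with $|\zeta|\le\xi$ to within $C\xi^{-r-1}$ in $L^2$, using frequencies in $\Lambda_m$.

Let $h=C_0L$, with $C_0$ an integer, and let $E_j(v)=e^{i\zeta\rho^jg(v)}$. Replacing $e^{i\zeta Y}$ by $\prod_{j<h}E_j(v_j)$ costs at most $\xi\rho^h/(1-\rho)$.

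Since $|E_j|=1$, the squared moduli of its Walsh coefficients form a probability distribution. Those of the product form the product distribution. Draw a frequency from the latter, and let $\tau_j$ be the deepest digit that it uses at lag $j$, with $\tau_j=0$ if it uses none. The $\tau_j$ are independent. By Parseval's identity, the Lipschitz bound on $g$, and (7),
$$\mathbb P(\tau_j>b'_j+l)\le\big\|E_j(v)-E_j([v]_{b'_j+l})\big\|_2^2\le\big(\xi\rho^j2^{-b'_j-l}\big)^2\le4^{-l}\qquad(l\ge0).$$
Put $b''_j=(\tau_j-b'_j)_+$ for $j<h$, and $b''_j=0$ otherwise. Then $\mathbb E\,2^{b''_j}\le1+\sum_{l\ge0}2^l4^{-l}=3$, so
$$\mathbb P(|\mathbf b''|>2h)\le(3/4)^h .$$
When $|\mathbf b''|\le2h$, the drawn frequency lies in $\Lambda(\mathbf b'+\mathbf b'')\subset\Lambda_m$. The total approximation error is thus at most $\xi\rho^h/(1-\rho)+(3/4)^{h/2}$. This is at most $C\xi^{-r-1}$ once $C_0=C_0(\rho,r)$ is large.

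**Part 3.** Let $\tau(v)$ be the least $b$ such that the map $u\mapsto\phi(\cdot,u)$ is constant on the dyadic cube of side $2^{-b}$ containing $v$. If $\tau(v)>b$, then $v$ is within $\sqrt d\,2^{-b}$ of the boundary of one of finitely many convex sets. Hence $\mathbb P(\tau>b)\le C2^{-b}$, and $K_1=\max\{2,\mathbb E\,2^{\tau/2}\}$ is finite.

Put $H=\lfloor(m-4\sqrt m-2)/(d+3)\rfloor$ and $h=\lfloor H/(4\log_2K_1)\rfloor$. Consider
$$F_h\cdot\mathbf 1\Big\{\sum_{j<h}\tau(v_j)\le H\Big\}=\sum_{b_0+\dots+b_{h-1}\le H}F_h\cdot\mathbf 1\{\tau(v_j)=b_j\text{ for all }j<h\}.$$
The event $\{\tau=b\}$ is a union of dyadic cubes of side $2^{-b}$, and the update map is constant on each of them. Each summand is therefore a function of the digits in an admissible profile. By Markov's inequality, the indicator on the left vanishes with probability at most $K_1^h2^{-H/2}\le2^{-H/4}$. Hence
$$\varepsilon_m\le\kappa\rho^h+\sup|f|\,2^{-H/8}\le Ce^{-cm}.\qquad∎$$

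## D Proofs for the Lower Bound

### D.1 Proof of Proposition 4

Put $n=16dL^2$ and split $\mathbb U$ into $n^d$ cubes of side $1/n$. The *core* of a cube is the concentric cube of side $(1-1/n)/n$. For each cube $Q$, choose a smooth function $\omega_Q$ that equals one on the core, vanishes outside $Q$, and satisfies $\|\omega_Q\|_{C^q}\le Cn^{2q}$. Define
$$\Psi(u)=\big(\omega_Q(u)\,u\big)_Q\in\mathbb R^D,\qquad D=dn^d,\qquad\delta=\frac{\rho^L}{4n}.$$

Let $\mathcal E$ be the event that $v_0,\dots,v_{L-1}$ lie in the cores of $L$ different cubes. Then
$$\mathbb P(\mathcal E^c)\le\frac{Ld}{n}+\frac{L^2}{2n^d}\le\frac18 .$$
Condition on $\mathcal E$, on these cubes $Q_0,\dots,Q_{L-1}$, and on all $v_j$ with $j\ge L$. The variables $v_0,\dots,v_{L-1}$ are then independent and uniform on their cores, whose sides are at least $1/(2n)$. The $Q_j$-component of $X$ equals $\rho^jv_j$ plus a constant. For any $z$, the conditional probability of $|X-z|_\infty\le\delta$ is thus at most
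$$\prod_{j<L}\big(4n\delta\rho^{-j}\big)^d=\rho^{dL(L+1)/2}\le\frac1{8T}.$$
A union bound over $T$ points, together with $\mathbb P(\mathcal E^c)\le1/8$, completes the proof. ∎

### D.2 Proof of Proposition 5

Rescale so that $\delta=1$. Let $Q=[-\frac12,\frac12]^D$ and $\sigma=1/(8D)$. Let $W$ be the sum of a uniform point of $Q$ and an independent $\mathcal N(0,\sigma^2I)$ vector, independent of everything else. Each coordinate of $W$ leaves $[-\frac12,\frac12]$ with probability at most $\sigma$. So $\mathbb P(W\notin Q)\le1/8$.

Fix values $z_1,\dots,z_T$ of the points. Let $p$ be the density of $X+W$, and let $p_T$ be the average of the densities of $z_t+W$. The set $A=\bigcup_t(z_t+Q)$ has volume at most $T$, and $\int_Ap_T\ge7/8$.

If $X+W\in A$ and $W\in Q$, then $|X-z_t|_\infty\le1$ for some $t$. Hence $\int_Ap\le1/4+1/8$. By Cauchy–Schwarz,
$$\int(p_T-p)^2\ge\frac1T\Big(\int_A(p_T-p)\Big)^2\ge\frac1{4T}.$$

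Let $\Delta(\theta)$ be the difference inside the modulus in the proposition. Applying Plancherel's theorem and averaging over the points gives
$$\int\mathbb E|\Delta(\theta)|^2\,e^{-\sigma^2|\theta|^2}\,\nu(\theta)\,d\theta\ge\frac1{4T},$$
where $\nu=(2\pi)^{-D}|\widehat{\mathbf 1_Q}|^2$ is a probability density.

Put $R=\sqrt{\log(32T)}/\sigma$. Since $|\Delta|\le2$, the region $|\theta|>R$ contributes at most $1/(8T)$. So some $\theta$ with $|\theta|\le R$ has $\mathbb E|\Delta(\theta)|^2\ge1/(8T)$. ∎

## E Proofs of Theorems 1 and 2

### E.1 Upper Bounds

For a $(\kappa,\rho)$-uniformly stable system, put
$$\eta_m=\varepsilon_m\log(2+1/\varepsilon_m)+m\rho^m+m2^{-m/2},$$
where the first term is zero if $\varepsilon_m=0$. We have the elementary bounds
$$\sum_{j\ge0}\min\{\varepsilon,\kappa\rho^j\}\le C\varepsilon\log(2+1/\varepsilon),\qquad\sum_{j\ge m}(j+1)\rho^j\le Cm\rho^m,\qquad T_m\ge m^22^m .$$
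By (5) and Propositions 1 and 2, a block of order $m$ therefore contributes at most $C\sqrt{T_m}\,\eta_m$ to $\|\sum_t(y_t-\mu)\|_2$. Each leftover position contributes at most $2\kappa$.

Let $M$ be the largest order used. Since $2\le T_{m+1}/T_m<10$, each order is used at most nine times, $T_m\le2^{m-M}T$, and $M=\log_2T-O(\log\log T)$. Hence
$$\sqrt T\,e_T\le C\sum_{m=2}^M2^{-(M-m)/2}\,\eta_m+\frac C{\sqrt T}, \tag{8}$$
where $C$ depends only on the stability constants.

By Proposition 3, $\eta_m\to0$, so (8) proves Theorem 2(1). In the setting of Theorem 2(2), $\eta_m\le C2^{-cm}$ for some $c\in(0,1/2)$. The right side of (8) is then $O(2^{-cM})$, which proves that part.

Under (2), or on $\mathcal A(\rho,r,q)$ with $\gamma=1$, Proposition 3 gives
$$\eta_m\le Cm\,e^{-a\sqrt m},\qquad a=r\sqrt{2\gamma\lambda\log2/d}. \tag{9}$$
Since $\sqrt M-\sqrt m\le\sqrt{M-m}$, the sum in (8) is at most
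$$CMe^{-a\sqrt M}\sum_{i\ge0}2^{-i/2}e^{a\sqrt i}\le CMe^{-a\sqrt M}.$$
Also $\sqrt{M\log2}\ge\sqrt{\log T}-C$. Therefore
$$e_T\le\frac{C\log T}{\sqrt T}\exp\Big(-r\sqrt{\frac{2\gamma\lambda\log T}{d}}\Big). \tag{10}$$
The constants are uniform over each class, so the case $\gamma=1$ is Theorem 1(1).

### E.2 Lower Bound

Since $\mathcal A(\rho,r,1)\subset\mathcal C(\rho,r)$ for $r\le1$, it suffices to treat $\mathcal A(\rho,r,q)$. Fix any driver. Take $L$, $\Psi$ and $X$ from Proposition 4, and put
$$X_t=\sum_{j<t}\rho^j\,\Psi(u_{t-j}).$$
Let $\theta$ be given by Proposition 5. Define
$$\xi=\max\{1,\|\langle\theta,\Psi\rangle\|_{C^q}\},\qquad g=\langle\theta,\Psi\rangle/\xi .$$
Then $\|g\|_{C^q}\le1$. The bounds in the two propositions give $\xi\le(\log T)^C\rho^{-L}$ for large $T$.

The autoregression with innovation $g$ satisfies $\xi x_t=\langle\theta,X_t\rangle$, and its stationary law is that of $\langle\theta,X\rangle/\xi$. By Proposition 5, one of the outputs $\cos(\xi x)$ and $\sin(\xi x)$ has mean square error at least $1/(16T)$.

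Let $f$ be that output multiplied by $\xi^{-r}/2$. It lies in the unit ball of $C^r$, because $\xi\ge1$ and $\min\{2,z\}\le2z^{r-r_0}$ for $z\ge0$. Finally, $\rho^L\ge c\exp(-\sqrt{2\lambda\log T/d})$. For large $T$ we conclude that
$$e_T\ge\frac{\xi^{-r}}{8\sqrt T}\ge\frac{\mathcal R_r(T)}{(\log T)^C}.\qquad∎$$
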